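\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{corl}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Fit}{\textsc{Fit}}

\begin{document}

\title{Learning Hierarchical Bernoulli Mixtures\\ of Unknown Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hierarchical Bernoulli Mixture (HBM), or sum-product network, is a mixture whose components split the features into independent blocks, each of which is again such a mixture. We show that HBMs of any constant depth can be learned in total variation in quasi-polynomial time when their architecture is unknown. For ordered features, we assume only that blocks are intervals. Every component, at every level, may have its own unknown block boundaries. There are no conditions on separation, rank, mixing weights or fan-in. The result extends to any given family of candidate regions, such as the rectangles of an image, and it tolerates contaminated data. The proof rests on an expansion showing that a product of arbitrarily many blocks is approximated by terms that each involve only polylogarithmically many block boundaries.
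\end{abstract}

\section{Introduction}
\label{sec:intro}

Model-based clustering explains the dependence among features by a hidden class. For binary data, its basic model is the Bernoulli Mixture Model (BMM), a mixture of $K$ product distributions on $\{0,1\}^L$. Najafi, Motahari and Rabiee \cite{NMR} studied the clustering of well-separated BMMs, with population genetics as a main motivation. Their algorithm takes exponential time, and they asked for an efficient one.

In that application, as in many others, features remain dependent within a class. Neighbouring genetic markers form haplotype blocks, each block has its own hidden state, and the block structure differs between populations \cite{Gabriel}. This leads to distributions of the form
\begin{equation}
\mu(x)=\sum_{c}w_c\prod_{b\in\Pi_c}\mu_{c,b}(x_b),
\label{eq:model}
\end{equation}
where $\Pi_c$ is a partition of the features that depends on the component $c$, and each $\mu_{c,b}$ has the same form. We call such a distribution a Hierarchical Bernoulli Mixture (HBM). It is also known as a sum-product network or a decomposable probabilistic circuit \cite{PD}. The nested system of partitions is its \emph{architecture}. A BMM is an HBM of depth one.

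We study the problem of learning an HBM from i.i.d.\ samples when both its parameters and its architecture are unknown. Even if blocks must be intervals, a single component has $2^{L-1}$ possible partitions. Moreover, a component's partition describes independence within that component, and the components may overlap too much to be clustered. We prove that, for constant depth, the problem can nevertheless be solved in quasi-polynomial time. The algorithm recovers neither the clusters nor the architecture, which in general are not identifiable. It returns a distribution that can be sampled and evaluated.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} states the theorem and the algorithm, Section \ref{sec:proof} gives the proof, and Section \ref{sec:conc} concludes. The lemmas are proved in Appendix \ref{sec:aux}.

\section{Related Works}
\label{sec:related}

The computational study of distribution learning was initiated in \cite{Kearns}. Mixtures of two product distributions were learned in \cite{FM}. For $K$ components, Feldman, O'Donnell and Servedio \cite{FOS} obtained running time $(L/\epsilon)^{O(K^3)}$, and Chen and Moitra \cite{CM} reduced the exponent to $O(K^2)$. The latter also obtained the exponent $O(\log K)$ for mixtures of subcubes, with a further factor depending on $K$. Identification of the parameters under a separation condition is treated in \cite{Gordon}. All of these results concern depth one, where there is no architecture to find.

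Sum-product networks were introduced by Poon and Domingos \cite{PD}, whose image models use all rectangles as candidate regions. Dennis and Ventura \cite{DV} build the candidate regions from data. The structure learner of \cite{GD} alternates between clustering the samples and testing the features for independence. These methods come without a guarantee of accurate learning in bounded time. On the statistical side, sample complexity bounds for a given architecture appear in \cite{AA,LC}. Learning guarantees for random hierarchy models, whose tree is fixed, appear in \cite{Ren}. Latent tree models can be learned efficiently when their transition matrices are well conditioned, and without this condition they contain the noisy parity problem \cite{MR}. We know of no earlier subexponential-time algorithm for HBMs of polynomial size and unknown architecture, even at depth two with interval blocks.

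Several of our tools have precedents. Greedy maximization of the likelihood goes back to \cite{LB}. Chen and Kalavasis \cite{CK} learn Gaussian mixtures by fitting sums of squared polynomials, multiplied by crude reference densities. Our fitting step is related to theirs, but it divides each new square by the current estimate. This lets us approximate a density instead of its square root, and so pass through a mixture at every level by linearity. Conditioning on some coordinates to weaken the dependence among the others is a familiar device; see \cite{Austin}. The Hellinger martingale in Lemma \ref{lem:anchor}(a) is classical \cite{JS}. Lemma \ref{lem:balance} is Brent's tree balancing \cite{Brent}. Truncating a power series by means of a bound in the complex plane is standard in approximate counting \cite{Barvinok}.

\section{Main Result}
\label{sec:main}

We write $[L]=\{1,\ldots,L\}$, and $P_J$ for the marginal of $P$ on $J\subseteq[L]$. A distribution \emph{on $J$} is a distribution on $\{0,1\}^J$.

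\begin{definition}[Hierarchical Bernoulli Mixture]
An HBM of depth $0$ is a Bernoulli distribution on one feature. An HBM of depth $k$ on $J$ is a mixture \eqref{eq:model}, where each $\Pi_c$ is a partition of $J$ into \emph{blocks} and each $\mu_{c,b}$ is an HBM of depth at most $k-1$ on $b$. The products in \eqref{eq:model} are its \emph{components}. Its \emph{size} is the total number of components at all levels.
\end{definition}

\begin{definition}[Conformity]
A \emph{region family} $\cR$ is a collection of nonempty subsets of $[L]$ that contains $[L]$ and all singletons. An HBM \emph{conforms} to $\cR$ if the blocks of each component, at each level, can be placed at the leaves of a binary tree so that the union of the blocks below every node belongs to $\cR$.
\end{definition}

These binary trees may have any depth, and they are not given to the algorithm.

\begin{thm}[Learning with Unknown Architecture]
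\label{thm:main}
For every $\Delta\ge1$ there are a constant $c_\Delta$ and an algorithm with the following property. The algorithm is given a region family $\cR$, an integer $s$, numbers $\epsilon,\zeta\in(0,1)$, and i.i.d.\ samples from
\[
P=(1-\eta)P^*+\eta P^{\mathrm{out}},\qquad 0\le\eta\le1/2.
\]
Here $P^*$ is any HBM on $[L]$ of depth at most $\Delta$ and size at most $s$ that conforms to $\cR$, and $P^{\mathrm{out}}$ is any distribution. Put
\[
m=2+\log\frac{Ls|\cR|}{\epsilon\zeta}.
\]
The algorithm uses at most $\exp(m^{c_\Delta})$ samples and time. With probability at least $1-\zeta$, it outputs a description of a distribution $Q$ with
\[
\TV(Q,P^*)\le\epsilon+\sqrt\eta .
\]
Within the same time bound, one can sample from $Q$ up to total variation error $\epsilon$, and compute the probability of any partial assignment up to a factor $e^{\pm\epsilon}$ with probability at least $1-\zeta$.
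\end{thm}

A union of consecutive intervals is an interval. Taking $\cR$ to be the family of all intervals therefore gives the following.

\begin{corl}
\label{cor:interval}
For fixed $\Delta$, HBMs of depth $\Delta$ and size $s$ whose blocks are intervals can be learned to total variation error $\epsilon$ in time $\exp(\mathrm{polylog}(Ls/\epsilon))$. No block boundary needs to be known, and different components may use different boundaries.
\end{corl}

Taking all rectangles covers images whose blocks arise from successive horizontal and vertical cuts. Taking all unions of $\mathrm{polylog}(L)$ intervals allows blocks to interleave, still in quasi-polynomial time. A known architecture with arbitrary blocks is the special case of a family with $O(Ls)$ members. Networks with shared subcircuits are also covered, since unfolding a network of constant depth increases its size only polynomially.

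\subsection{Algorithm}

Set $H=4\lceil\log_2(2L)\rceil$ and $\rho=1+1/H$. The algorithm has one further parameter, $\Gamma=\lceil m^{a}\rceil$, where $a$ is a sufficiently large constant depending on $\Delta$.

It builds strictly positive distributions on regions, which we call \emph{pieces}. Some pieces are designated as \emph{models}. New pieces are obtained by conditioning a model on part of a data sample, which we call an \emph{anchor}.

\begin{definition}[Atoms]
An \emph{atom} is a coordinate function $x_\ell$, or a function
\[
\min\Big\{1,\frac{R_1(x_{I_1})R_2(x_{I_2})}{T\,R(x_I)}\Big\}
\qquad\text{or}\qquad
\min\Big\{1,\frac{R_0(x_I)}{T\,R(x_I)}\Big\}.
\]
Here $R,R_0$ are pieces on $I$, and $R_1,R_2$ are pieces on regions $I_1,I_2$ that partition $I$. The threshold $T$ is either $\rho$ or a power of two in $[1,e^\Gamma]$.
\end{definition}

Given a piece $w$ on $J$, the subroutine $\Fit(w)$ forms the vector $\phi(x)\in[0,1]^N$ of all products of at most $\Gamma$ existing atoms whose coordinates lie in $J$. It sets
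\[
\gamma=\epsilon^2/100,\qquad \tau=\gamma e^{-2\Gamma},\qquad \theta=\tau\gamma^4/(8N^2),
\]
starts from $g\equiv1$, and repeats the following steps.
\begin{enumerate}
\item Estimate $\E_wg$ within $\gamma/2$. Estimate $M=\E_P[\phi\phi^T/g^2]-\E_w[\phi\phi^T/g]$ within $\tau/8$ in operator norm.
\item If the estimate of $\E_wg$ exceeds $1+3\gamma$, replace $g$ by $(1-\theta)g+\theta\gamma$ and return to Step 1.
\item Find a unit vector $c$ that maximizes the estimate of $c^TMc$ up to $\tau/8$. If its estimated value exceeds $\tau/2$, replace $g$ by $g+\theta(c^T\phi)^2/g$ and return to Step 1. Otherwise, output $gw/\E_wg$.
\end{enumerate}

\begin{algorithm}[t]
\caption{Learning an HBM of unknown architecture}
\label{alg:main}
Add to $\cR$ all nonempty differences of two of its members.

For each $J\in\cR$, let $w_J^0=W_J^0$ be the uniform distribution, and make it a model.

For $r=1,\ldots,\Delta H$:
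\begin{enumerate}
\item Draw $\lceil e^\Gamma\rceil$ fresh anchors from $P$. Consider every model $Q$ on a region $J$, every anchor $x$, every region $I\subseteq J$, and every $S\subseteq J\setminus I$ that is a union of at most $H$ regions (possibly none). Create the piece $R=Q(X_I=\cdot\mid X_S=x_S)$. For every model $W$ on $I$, also create the piece $(1-\frac1{2L})R+\frac1{2L}W$.
\item For each $J\in\cR$, create the piece $w^r_J$: the average of $Q_1\otimes Q_2$ over all pairs of models whose regions partition $J$. If there is no such pair, use the uniform distribution.
\item For each $J\in\cR$, compute $Q_J^r=\Fit(w_J^r)$ and $W_J^r=\frac1{r+1}\sum_{t=0}^rw_J^t$. These become models at the end of the round.
\end{enumerate}
Output $\Fit(W_{[L]}^{\Delta H})$.
\end{algorithm}

The full procedure is Algorithm \ref{alg:main}. Each piece is stored by its defining formula. Lemma \ref{lem:compute} shows how to compute with these formulas.

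\subsection{Discussions}

Consider a component $\nu=\bigotimes_b\nu_b$, with its blocks at the leaves of a balanced binary tree. Choose a piece $R_v$ for each node $v$, and denote the children of $v$ by $v_1,v_2$. Then
\begin{equation}
\frac{\nu}{R_{\mathrm{root}}}=\prod_{v\text{ internal}}\frac{R_{v_1}\otimes R_{v_2}}{R_v}\ \prod_{b\text{ leaf}}\frac{\nu_b}{R_b}.
\label{eq:telescope}
\end{equation}
For suitable anchors, the total squared deviation of these factors from $1$ is polylogarithmic, however many blocks there are. We use this to approximate \eqref{eq:telescope} by a polynomial of low degree in the factors. Each monomial refers to few nodes. Consequently, the monomials of \emph{all} possible trees can be listed together, although the trees themselves cannot. The leaf factors are mixtures of components of smaller depth, and are handled by induction.

For statistical query algorithms, neither the quasi-polynomial bound nor the growth of $c_\Delta$ can be avoided. The uniform distribution conditioned on the parity of any $d^\Delta$ features is an HBM with interval blocks, of depth $\Delta$ and size at most $(d2^d)^\Delta$. To see this, divide the relevant features equally among $d$ intervals, mix over their parities, and recurse. For $d=\lceil\log L\rceil$, the standard lower bound for parities \cite{Blum} is then $\exp(\Omega(\log^{\Delta+1}L))$.

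\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

The letter $C$ denotes absolute constants. We write $\|f\|_R$ for the norm of $L^2(R)$, and
\[
\hel^2(\nu,R)=\sum_x\big(\sqrt{\nu(x)}-\sqrt{R(x)}\big)^2,\qquad
\chi(\nu,R)=\sum_x\frac{\nu(x)^2}{R(x)}.
\]
For probability distributions, $\hel$ is a metric, $\hel^2$ is subadditive over products, and $\hel^2\le\min\{2,\chi-1\}\le2\log\chi$. The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients.

We use five lemmas. The first makes the trees shallow.

\begin{lemma}
\label{lem:balance}
After the enlargement of $\cR$ in Algorithm \ref{alg:main}, the trees in the definition of conformity can be chosen to have depth at most $H$.
\end{lemma}

The second says that $\Fit$ accounts for every part of the data that its features approximate, whatever the rest of the data may be.

\begin{lemma}
\label{lem:fit}
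If its estimates are accurate, $\Fit(w)$ stops after $\mathrm{poly}(N/\gamma\tau)$ iterations. Its output $Q$ has the following property. Let $\mu$ be a nonnegative measure on $J$ of mass at most $1$, with $\alpha\mu\le P_J$ for some $\alpha\in(0,1]$. If $\|\mu/w-c^T\phi\|_w\le\gamma^2$ for some $c$ with $\|c\|_1\le e^\Gamma$, then $\chi(\mu,Q)\le(1+20\gamma)/\alpha$.
\end{lemma}

Say that a positive distribution $Q$ is an \emph{$(A,\delta)$-cover} of $\nu$ if there is a set $\cG$ with $\nu(\cG^c)\le\delta$ and $\sum_{x\in\cG}\nu(x)^2/Q(x)\le A$. In that case
\begin{equation}
\nu\{\nu/Q>z\}\le\delta+A/z\qquad(z>0).
\label{eq:tail}
\end{equation}
The third lemma turns a cover of a product into estimates of its factors. Their total error is only logarithmic in $A$.

\begin{lemma}
\label{lem:anchor}
Let $\nu=\nu_1\otimes\cdots\otimes\nu_p$ with $p\le L$, and let $Q$ be an $(A,\delta)$-cover of $\nu$, where $A\ge2$ and $0<\delta\le1/10$. Let $Q_b^x$ be the law under $Q$ of block $b$, given that blocks $1,\ldots,b-1$ agree with $x$.
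\begin{enumerate}
\item[(a)] With probability at least $1/2$ over $x\sim\nu$,
\[
\sum_b\hel^2(\nu_b,Q_b^x)\le C\log A
\qquad\text{and}\qquad
\sum_b\nu_b\{\nu_b/Q_b^x>20A/\delta\}\le40L\delta .
\]
\item[(b)] Let $U\ge1$, and let $W_b$ be positive distributions with
\begin{equation}
\sum_{y:\ \nu_b(y)>UW_b(y)}\frac{\nu_b(y)^2}{W_b(y)}\le\frac1{4L^2}.
\label{eq:cap}
\end{equation}
Put $R_b^x=(1-\frac1{2L})Q_b^x+\frac1{2L}W_b$ and $\kappa=C\log^2(LUA)$, with $C$ sufficiently large. If $\delta\le e^{-\kappa}$, then with probability at least $e^{-\kappa}$ over $x\sim\nu$,
\[
\prod_b\chi(\nu_b,R_b^x)\le CA .
\]
\end{enumerate}
\end{lemma}

The fourth lemma is the expansion of \eqref{eq:telescope}. Consider a binary tree of depth at most $H$ whose leaves are disjoint blocks. Each node $v$ carries a positive distribution $R_v$ on the union of the blocks below it. Each leaf $b$ also carries a distribution $\nu_b$. Fix $B\ge2$, and put
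\begin{gather*}
\nu=\bigotimes_b\nu_b,\qquad f_b=\nu_b/R_b,\qquad R'_v=R_{v_1}\otimes R_{v_2},\qquad F_v=R'_v/R_v,\\
G_v^-=\min\{F_v,\rho\},\qquad G_v^+=\min\{F_v,B\}-G_v^- .
\end{gather*}
The \emph{mismatch} of an internal node is $e_v=\hel^2(R_v,R'_v)$, and that of a leaf is $e_b=\min\{1,\chi(\nu_b,R_b)-1\}$. On $\{F_v>\rho\}$ we have $(\sqrt{F_v}-1)^2\ge F_v/(16H^2)$, so
\begin{equation}
R_v\{F_v>\rho\}\le R_v'\{F_v>\rho\}\le16H^2e_v .
\label{eq:large}
\end{equation}

\begin{lemma}
\label{lem:expand}
Suppose that the mismatches sum to at most $E$, and that $\chi(\nu_b,R_b)\le B$ for all $b$. For every integer $j\ge0$ there is a measure $0\le\hat\nu\le\nu$ with two properties.
\begin{enumerate}
\item[(a)] $\hat\nu(x)=\nu(x)$ whenever all $F_v(x)$ are at most $B$ and at most $j$ of them exceed $\rho$.
\item[(b)] For every $u\ge1$, the function $\hat\nu/R_{\mathrm{root}}$ is within $e^{-u}$ in $L^2(R_{\mathrm{root}})$ of a linear combination, of weight at most $e^D$, of products
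\begin{equation}
\prod_{v\in V\text{ internal}}G_v^{\pm}\ \prod_{b\in V\text{ leaf}}f_b .
\label{eq:term}
\end{equation}
Here $V$ ranges over sets of at most $D$ nodes that are closed under taking ancestors, each node has its own sign, and $D=\mathrm{poly}(H,E,j,\log B,u)$.
\end{enumerate}
\end{lemma}

The order of the quantifiers matters: one fixed measure $\hat\nu$ can be approximated to every accuracy. The last lemma bounds the running time.

\begin{lemma}
\label{lem:compute}
Algorithm \ref{alg:main} can be implemented in time $\exp(\Gamma^{O(1)})$, with all estimates accurate except with probability $\zeta/2$. Its output can be sampled and evaluated as in Theorem \ref{thm:main} within the same time.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In this proof, exponents written $O(1)$ depend only on $\Delta$. None of them depends on $\Gamma$, which is chosen last. We assume that all estimates made by $\Fit$ are accurate.

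\medskip\noindent\emph{Reductions.}
Insert trivial mixtures so that $P^*$ has depth exactly $\Delta$, and the blocks of a component of depth $k$ have depth exactly $k-1$. This multiplies the size by $O(\Delta L)$. We still call the size $s$, since $m$ changes only by a constant factor. Fix for each component a tree as in Lemma \ref{lem:balance}.

Delete all components of mixing weight less than $\gamma/s$, and renormalize each mixture. The resulting HBM $P^\circ$ satisfies $P^*\ge(1-\gamma)P^\circ$, because the deleted weights sum to at most $\gamma$. From now on, components and sub-models are those of $P^\circ$. Each component is used with probability at least $(\gamma/s)^\Delta$, and $P\ge P^\circ/4$. Hence every component $\nu^\circ$ on a region $J$ satisfies
\begin{equation}
P_J\ge2\alpha\nu^\circ,\qquad\text{where }\alpha=(\gamma/s)^\Delta/8 .
\label{eq:heavy}
\end{equation}

Call a function \emph{simple relative to $R$} if, for every $u\ge m$, it is within $e^{-u}$ in $L^2(R)$ of a polynomial in the existing atoms on its coordinates, of degree $u^{O(1)}$ and weight $\exp(u^{O(1)})$. Suppose that $R_0,R$ are pieces on the same region, with $R_0\le TR$ and $T\le\exp(m^{O(1)})$. Then $R_0/R$ is a multiple of an atom, and $\|(R_0/R)f\|_R^2\le T\|f\|_{R_0}^2$. Therefore
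\begin{equation}
\mu/R_0\text{ is simple relative to }R_0
\quad\Longrightarrow\quad
\mu/R\text{ is simple relative to }R.
\label{eq:change}
\end{equation}

Put $\epsilon_k=(4L)^{k-\Delta}\gamma$. We prove the following by induction on $k$.
\begin{quote}
\textbf{Claim.} After round $kH$, for every sub-model $\mu$ of depth $k$ on a region $J$, there is a distribution $\mu'\le(1+\epsilon_k)\mu$ such that $\mu'/W_J^{kH}$ is simple relative to $W_J^{kH}$.
\end{quote}
For $k=0$, take $\mu'=\mu$. The ratio is an affine function of one coordinate.

\medskip\noindent\emph{Parameters for depth $k$.}
Assume the claim for $k-1$, and fix a component $\bigotimes_b\mu_b$ of depth $k$. Put $\nu_b=\mu'_b$ and $W_b=W_b^{(k-1)H}$. For a node $v$ of its tree, let $J_v$ be the region of $v$, and let $\nu_v$ be the product of the $\nu_b$ below $v$. Since $(1+\epsilon_{k-1})^L\le2$, inequality \eqref{eq:heavy} gives
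\begin{equation}
P_{J_v}\ge\alpha\nu_v .
\label{eq:nodeheavy}
\end{equation}

By simplicity, $f=\nu_b/W_b$ is within $1/(4L)$ of a function $\tilde f$ bounded by $U/2$, for some $U=\exp(m^{O(1)})$. On $\{f>U\}$ we have $f\le2|f-\tilde f|$. Thus \eqref{eq:cap} holds, and $\chi(\nu_b,W_b)\le U+1$. Set
\[
A=\max\{U+1,\,2/\alpha\},\qquad
\delta_i=(100L^2)^{i-H}\min\{e^{-\kappa},\epsilon_0/2\}\quad(0\le i\le H),
\]
with $\kappa$ as in Lemma \ref{lem:anchor}(b). Both $A$ and $1/\delta_0$ are $\exp(m^{O(1)})$.

We now show by induction on $i$ that, for each node $v$ of height $i$, some model existing after round $(k-1)H+i$ is an $(A,\delta_i)$-cover of $\nu_v$. For a leaf $b$, the model $W_b$ is such a cover. Let $v$ have height $i\ge1$, and put $r=(k-1)H+i$ and $\delta=\delta_{i-1}$. Before round $r$, there are models $Q_1,Q_2$ that are $(A,\delta)$-covers of $\nu_{v_1},\nu_{v_2}$.

\medskip\noindent\emph{Choosing the pieces.}
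We assign a piece to every node of the subtree of $v$. Set $R_v=w^r_{J_v}$. For each child $v_t$, $t=1,2$, proceed as follows.
\begin{itemize}
\item For each $d$, the nodes at depth $d$ below $v_t$, together with the leaves at smaller depth, partition $J_{v_t}$. Order them from left to right and apply Lemma \ref{lem:anchor}(a) to $Q_t$. An anchor satisfying its conclusion defines $R_z$ for the internal nodes $z$ at depth $d$.
\item Apply Lemma \ref{lem:anchor}(b) to $Q_t$ and the leaves below $v_t$, ordered from left to right. An anchor satisfying its conclusion defines $R_b$ for these leaves.
\end{itemize}
The coordinates to the left of a node are a union of at most $H$ regions. Hence the algorithm creates all these pieces, provided that it draws suitable anchors. By \eqref{eq:nodeheavy}, each of the at most $2(H+1)$ required kinds of anchor has $P$-probability at least $\alpha e^{-\kappa}$. The sets of suitable anchors are determined before round $r$. For sufficiently large $\Gamma=m^{O(1)}$, all required anchors, for all nodes of all components, are therefore drawn except with probability $\zeta/2$.

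The chosen pieces satisfy
\[
\sum_z\hel^2(\nu_z,R_z)\le CH\log A,\qquad
\sum_b\log\chi(\nu_b,R_b)\le C\log A,
\]
where the root contributes at most $2$ to the first sum. Since $\nu_z=\nu_{z_1}\otimes\nu_{z_2}$, subadditivity gives $\sum_z\hel^2(\nu_z,R'_z)\le CH\log A$ over the internal nodes. By the triangle inequality, the total mismatch is at most $E=CH\log A$.

\medskip\noindent\emph{The mass lost in Lemma \ref{lem:expand}.}
There is $\Theta=\exp(m^{O(1)})$ such that every internal node $z$ satisfies
\[
\nu_z\{\nu_z/R_z>\Theta\}\le40L\delta .
\]
For $z\ne v$ this is Lemma \ref{lem:anchor}(a). For $z=v$, note that $R_v$ is an average of $\exp(m^{O(1)})$ products, one of which is $Q_1\otimes Q_2$, and apply \eqref{eq:tail} to each factor at the threshold $A/\delta$. Markov's inequality also gives $\nu_z\{R'_z/\nu_z>1/\delta\}\le\delta$. Choose a power of two $B=\exp(m^{O(1)})$ that exceeds $\Theta/\delta_0$ and all $\chi(\nu_b,R_b)$. Then
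\[
\nu_v\{F_z>B\text{ for some }z\}\le41L^2\delta .
\]

Next, we have
\[
\nu_z\{F_z>\rho\}\le2R'_z\{F_z>\rho\}+2\hel^2(\nu_z,R'_z).
\]
By \eqref{eq:large}, these probabilities sum to at most $E'=CH^3\log A$. The events belonging to nodes of the same depth are independent under $\nu_v$. The number $Y$ of them that occur therefore satisfies $\E e^Y\le e^{2E'}$. With $j=\lceil H(2E'+\log(H/\delta_0))\rceil$, the probability that more than $j$ of all the $F_z$ exceed $\rho$ is at most $\delta$.

Lemma \ref{lem:expand} now provides a measure $\hat\nu_v\le\nu_v$ that equals $\nu_v$ outside a set of $\nu_v$-probability at most $42L^2\delta\le\delta_i$.

\medskip\noindent\emph{Simplicity of $\hat\nu_v/R_v$.}
For $u\ge m$, the bound $D$ in Lemma \ref{lem:expand}(b) is $u^{O(1)}$. Each $G_z^\pm$ is a combination of at most two atoms, of weight at most $2B$. Since $W_b\le2LR_b$, each $f_b$ is simple relative to $R_b$ by \eqref{eq:change}.

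We substitute approximations for the $f_b$ in \eqref{eq:term}. Because $(G_z^\pm)^2R_z\le BR'_z$, descending from the root shows that, for arbitrary leaf functions $g_b$,
\[
\Big\|\prod_{z\in V}G_z^\pm\prod_{b\in V}g_b\Big\|_{R_v}\le B^{D/2}\prod_{b\in V}\|g_b\|_{R_b}.
\]
Replacing each $f_b$ by an approximation of error $e^{-u'}$ thus changes the whole linear combination by at most $e^D D(2B)^De^{-u'}$. This is at most $e^{-u}$ for some $u'=u^{O(1)}$. Hence $\hat\nu_v/R_v$ is simple relative to $R_v$.

The only earlier approximations used here are those from depth $k-1$. The exponents therefore do not grow with $i$.

For sufficiently large $\Gamma=m^{O(1)}$, Lemma \ref{lem:fit} and \eqref{eq:nodeheavy} give $\chi(\hat\nu_v,Q^r_{J_v})\le2/\alpha\le A$. Thus $Q^r_{J_v}$ is an $(A,\delta_i)$-cover of $\nu_v$. This completes the induction on $i$.

\medskip\noindent\emph{Completing the claim.}
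Let $\mu=\sum_cw_c\nu_c^\circ$ have depth $k$ and region $J$. For each $c$, let $\nu'_c$ be the normalization of the measure $\hat\nu_v$ at the root of its tree. If the component has a single block $b$, let $\nu'_c=\nu_b$. Then
\[
\nu'_c\le\frac{(1+\epsilon_{k-1})^L}{1-\delta_H}\,\nu_c^\circ\le(1+\epsilon_k)\nu_c^\circ .
\]
The reference distribution of $\nu'_c$ is either some $w_J^r$ or $W_J^{(k-1)H}$. Both are at most $(\Delta H+1)W_J^{kH}$. By \eqref{eq:change}, each $\nu'_c/W_J^{kH}$ is simple relative to $W_J^{kH}$. Convex combinations increase neither the degree, the weight nor the error. So $\mu'=\sum_cw_c\nu'_c$ proves the claim.

\medskip\noindent\emph{The output.}
For $k=\Delta$ we obtain a distribution $P'\le(1+\gamma)P^\circ$ whose ratio to $W_{[L]}^{\Delta H}$ is simple. Lemma \ref{lem:fit}, applied to the last call of $\Fit$, gives
\[
\chi(P',Q)\le\frac{(1+20\gamma)(1+\gamma)}{(1-\eta)(1-\gamma)}\le1+2\eta+46\gamma .
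\]
Also $\TV(P',P^*)\le2\gamma$. By the Cauchy--Schwarz inequality,
\[
\TV(Q,P^*)\le\tfrac12\sqrt{2\eta+46\gamma}+2\gamma\le\sqrt\eta+\epsilon .
\]
Each of the $\Delta$ depths has imposed a lower bound $m^{O(1)}$ on $\Gamma$. Choose $a$ to satisfy all of them. Lemma \ref{lem:compute} gives the running time, and the total failure probability is at most $\zeta$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have shown that hierarchical Bernoulli mixtures of constant depth can be learned in quasi-polynomial time without knowing their architecture and without conditions on their parameters. For sequences with interval blocks, the order of the features is all the structural information that is needed.

The result has three limitations. It needs a region family of quasi-polynomial size, and we have not settled the case in which blocks are arbitrary subsets of the features. The output is not itself an HBM. Finally, the exponent $c_\Delta$ given by our proof grows exponentially with $\Delta$, whereas the parity example only forces linear growth.

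\appendix
\numberwithin{equation}{section}

\section{Auxiliary Lemmas and Proofs}
\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
A \emph{part} is the set of leaves below a node $a$ of the original tree, possibly with the leaves below one descendant $b$ removed. The union of the blocks in a nonempty part belongs to the enlarged family.

Consider a part with $p\ge2$ leaves. Follow the path from $a$ to $b$. If there is no $b$, follow the path that always enters the child with more leaves. Let $c$ be the last node on this path with more than $p/2$ leaves of the part below it. Let $c'$ be its child on the path, and $c''$ its other child.

Two binary splits, each into parts, separate the leaves outside $c$, those below $c'$, and those below $c''$. Empty sets are omitted. The first two sets have at most $p/2$ leaves. So does the third, if there is no $b$. In any case the third has no removed descendant, so a second application halves it. Four levels therefore halve the number of leaves.
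\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Both updates preserve $g\ge\gamma$. Consider the potential $\Psi(g)=\E_P\log g-\E_wg$, which starts at $-1$.

In Step 2 we have $\E_wg\ge1+2\gamma$. The potential increases by at least $\log(1-\theta)+\theta(1+\gamma)\ge\theta\gamma/2$. In an update of Step 3 we have $c^TMc\ge\tau/4$. Since $\log(1+z)\ge z-z^2$ for $z\ge0$, the potential increases by at least $\theta\tau/4-\theta^2N^2/\gamma^4=\theta\tau/8$. After $t$ updates we have $g\le1+t$, and hence $\Psi(g)\le\log(1+t)$. This bounds the number of iterations. At termination, $\E_wg\le1+4\gamma$ and $M\preceq\tau I$.

Put $f=\mu/w$, $p=c^T\phi$ and $S=\E_w[f^2/g]$. Then $\chi(\mu,Q)\le(1+4\gamma)S$, so we may assume $S\ge1$. By the triangle inequality, $\E_w[p^2/g]\le(\sqrt S+\gamma^{3/2})^2\le(1+\gamma)^2S$. Since $\tau\|c\|_2^2\le\gamma$, the bound on $M$ gives
\[
\E_P[p^2/g^2]\le(1+\gamma)^3S .
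\]
Let $\cG=\{|f-p|\le\gamma f\}$. From $P_J\ge\alpha fw$ we obtain
\[
\alpha(1-\gamma)^2\,\E_w[f^3\mathbf 1_{\cG}/g^2]\le(1+\gamma)^3S .
\]
Outside $\cG$ we have $f^2/g\le|f-p|^2/\gamma^3$, so $\cG^c$ contributes at most $\gamma$ to $S$. The Cauchy--Schwarz inequality and $\E_wf\le1$ now yield
\[
(1-\gamma)^2S^2\le\big(\E_w[f^2\mathbf 1_{\cG}/g]\big)^2\le\E_w[f^3\mathbf 1_{\cG}/g^2]\le\frac{(1+\gamma)^3S}{\alpha(1-\gamma)^2}.
\]
Finally, $(1+4\gamma)(1+\gamma)^3(1-\gamma)^{-4}\le1+20\gamma$ for $\gamma\le1/100$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anchor}]
(a) Draw $x\sim\nu$. Put $t_b=\nu_b(x_b)/Q_b^x(x_b)$ and $T_b=t_1\cdots t_b$, so that $T_0=1$ and $T_p=\nu(x)/Q(x)$. Given the earlier blocks, $1/t_b$ has expectation at most $1$. We consider four events.

First, \eqref{eq:tail} gives $T_p\le10A$ except with probability $\delta+1/10$.

Second, write $h_b^2=\hel^2(\nu_b,Q_b^x)$. The conditional expectation of $t_b^{-1/2}$ is $1-h_b^2/2\le e^{-h_b^2/2}$. Hence $T_p^{-1/2}\exp(\sum_bh_b^2/2)$ has expectation at most $1$, and it is at most $10$ except with probability $1/10$. On these two events, $\sum_bh_b^2\le\log(1000A)$.

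Third, $1/T_b$ is a nonnegative supermartingale. Thus $\min_bT_b\ge1/10$ except with probability $1/10$.

Fourth, suppose that $T_{b-1}\ge1/10$ and $t_b>20A/\delta$. With conditional probability at least $1/2$, the product of the later factors is at least $1/2$, and then $T_p>A/\delta$. By \eqref{eq:tail}, the supposed event has probability at most $4\delta$. Markov's inequality gives
\[
\sum_b\mathbf 1\{T_{b-1}\ge1/10\}\ \nu_b\{\nu_b/Q_b^x>20A/\delta\}\le40L\delta
\]
except with probability $1/10$. All four events hold with probability at least $1/2$, which proves (a).

\medskip
(b) Suppose first that $\nu_b\le UW_b$ everywhere. Redefine $t_b=\nu_b(x_b)/R_b^x(x_b)$, and put $\chi_b=\chi(\nu_b,R_b^x)$, which depends only on the earlier blocks. Both $t_b$ and $\chi_b$ are at most $U'=2LU$. Since $\prod_bR_b^x(x_b)\ge Q(x)/2$, the set $\cG$ of the cover satisfies
\begin{equation}
\E_\nu\Big[\mathbf 1_{\cG}\prod_bt_b\Big]\le2A .
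\label{eq:second}
\end{equation}

Let $\sigma$ be the first index with $\chi_1\cdots\chi_\sigma>64A$, and let $\sigma=\infty$ if there is none. Define a distribution $\pi$ sequentially: block $b$ has law $\nu_bt_b/\chi_b$ if $b\le\sigma$, and law $\nu_b$ otherwise. Thus $\pi/\nu=\prod_{b\le\sigma}(t_b/\chi_b)$.

Taylor's theorem gives $t^2\log t\le(t-1)+(\log U'+\frac32)(t-1)^2$ on $[0,U']$. Under $R_b^x$, the variable $t_b$ has mean $1$ and variance $\chi_b-1$. The divergence of a tilted step from $\nu_b$ is therefore at most
\[
\frac{\E_{R_b^x}[t_b^2\log t_b]}{\chi_b}\le\Big(\log U'+\frac32\Big)\frac{\chi_b-1}{\chi_b}\le\Big(\log U'+\frac32\Big)\log\chi_b .
\]
Since $\prod_{b\le\sigma}\chi_b\le64AU'$, the chain rule gives $\KL(\pi\Vert\nu)\le\kappa_0$, where $\kappa_0=O(\log^2(LUA))$. By data processing, every event $\mathcal A$ satisfies
\begin{equation}
\pi(\mathcal A)\log\frac1{\nu(\mathcal A)}\le\kappa_0+\log2 .
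\label{eq:transfer}
\end{equation}
In particular, $\pi(\cG^c)\le1/8$ if the constant in $\kappa$ is large enough.

After time $\sigma$, the blocks are drawn from $\nu$. Hence the event that $\sigma<\infty$ and $\prod_{b>\sigma}t_b<1/8$ has $\pi$-probability at most $1/8$. On the rest of $\cG\cap\{\sigma<\infty\}$ we have $\prod_bt_b\ge8A\,\pi/\nu$. By \eqref{eq:second}, that set has $\pi$-probability at most $1/4$. It follows that $\pi\{\sigma=\infty\}\ge1/2$. Inequality \eqref{eq:transfer} then gives $\nu\{\sigma=\infty\}\ge e^{-2\kappa_0}/4$, as required.

In general, let $\bar\nu_b$ be $\nu_b$ conditioned on $\{\nu_b\le UW_b\}$. By \eqref{eq:cap}, this removes mass at most $1/(4L^2)$. So $\bar\nu=\bigotimes_b\bar\nu_b\le2\nu$ and $\bar\nu_b\le2UW_b$, and $Q$ is a $(4A,2\delta)$-cover of $\bar\nu$. Apply the first case to $\bar\nu$. By \eqref{eq:cap} and $R_b^x\ge W_b/(2L)$,
\[
\chi(\nu_b,R_b^x)\le\chi(\bar\nu_b,R_b^x)+\frac1{2L}.
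\]
Passing back to $\nu$ thus changes the product, and the probability of a suitable anchor, by at most a factor $2$ each.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
Define
\[
\hat\nu=R_{\mathrm{root}}\prod_bf_b\sum_{|S|\le j}\ \prod_{v\in S}G_v^+\prod_{v\notin S}G_v^-,
\]
where $S$ ranges over sets of internal nodes. All terms are nonnegative, and the unrestricted sum over $S$ equals $\prod_v\min\{F_v,B\}$. By \eqref{eq:telescope}, $\hat\nu\le\nu$. Since $G_v^+$ vanishes unless $F_v>\rho$, statement (a) follows.

\medskip\noindent\emph{A generating function.}
Let $E_v$ be the total mismatch in the subtree of $v$. Call $v$ \emph{light} if $E_v\le c_0/H^4$, where $c_0$ is a small absolute constant, and \emph{heavy} otherwise. The heavy nodes are closed under taking ancestors. Their number $n_0$ is at most $(H+1)H^4E/c_0$.

For complex $\lambda$ and $y$, put $G_v=G_v^-+yG_v^+$, and define
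\[
\Phi_v=\begin{cases}
G_v\Phi_{v_1}\Phi_{v_2}&v\text{ heavy and internal},\\
f_v&v\text{ a heavy leaf},\\
1-\lambda+\lambda G_v\Phi_{v_1}\Phi_{v_2}&v\text{ light and internal},\\
1-\lambda+\lambda f_v&v\text{ a light leaf}.
\end{cases}
\]
Write $\Phi_{\mathrm{root}}=\sum_{d,k}\Phi^{d,k}\lambda^dy^k$. Setting $\lambda=1$ shows that
\begin{equation}
\hat\nu/R_{\mathrm{root}}=\sum_{k\le j}\sum_{d\ge0}\Phi^{d,k}.
\label{eq:series}
\end{equation}
We bound $\Phi_{\mathrm{root}}$ for $|\lambda|\le\rho$ and $|y|\le1/(HB)$.

\medskip\noindent\emph{One internal node.}
We drop the subscript $v$. We have $|G|\le\min\{F,1+2/H\}$, so
\begin{equation}
|G|^2R\le(1+2/H)R'.
\label{eq:contract}
\end{equation}
On $\{F\le\rho\}$ we have $G=F$ and $(F-1)^2\le6(\sqrt F-1)^2$. On the complement we have $|G-F|\le2F$ and $|G-1|\le4$. Together with \eqref{eq:large} and $\E_RF=1$, this gives
\begin{equation}
\|G-1\|_R^2\le\beta,\qquad|\E_RG-1|\le\beta,\qquad\|G/F-1\|_{R'}^2\le\beta,
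\qquad\text{where }\beta=CH^2e_v .
\label{eq:source}
\end{equation}

\medskip\noindent\emph{Light nodes.}
Put $s_v=\|\Phi_v-1\|_{R_v}^2+|\E_{R_v}\Phi_v-1|$. We show by induction that a light node of height $i$ satisfies
\begin{equation}
s_v\le C_1H^3(1+C_1/H)^iE_v
\label{eq:light}
\end{equation}
for an absolute constant $C_1$. For small enough $c_0$, this bound implies $s_v\le1/H$. At a light leaf, $\E_{R_v}f_v=1$ and $s_v\le\rho^2e_v$.

At an internal node, let $X=\Phi_{v_1}-1$, $Y=\Phi_{v_2}-1$ and $Z=X+Y+XY$. Under $R'$, the variables $X$ and $Y$ are independent. Expanding $\E Z$ and $\E|Z|^2$ gives
\[
\|Z\|_{R'}^2+|\E_{R'}Z|\le s_{v_1}+s_{v_2}+3s_{v_1}s_{v_2}\le(1+3/H)(s_{v_1}+s_{v_2}).
\]
Now $\Phi_v-1=\lambda(GZ+G-1)$ and $\E_R[GZ]=\E_{R'}Z+\E_{R'}[(G/F-1)Z]$. By \eqref{eq:contract} and \eqref{eq:source},
\begin{align*}
\|\Phi_v-1\|_R&\le\rho\big(\sqrt{1+2/H}\,\|Z\|_{R'}+\sqrt\beta\big),\\
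|\E_R\Phi_v-1|&\le\rho\big(|\E_{R'}Z|+\sqrt\beta\,\|Z\|_{R'}+\beta\big).
\end{align*}
Using $2\sqrt\beta\,\|Z\|_{R'}\le\|Z\|_{R'}^2/H+H\beta$, we obtain
\[
s_v\le(1+C/H)(s_{v_1}+s_{v_2})+CH^3e_v .
\]
This proves \eqref{eq:light}. In particular, $\|\Phi_v\|_{R_v}\le2$ at every light node.

\medskip\noindent\emph{Truncation.}
At a heavy internal node, \eqref{eq:contract} gives $\|\Phi_v\|_{R_v}\le2\|\Phi_{v_1}\|_{R_{v_1}}\|\Phi_{v_2}\|_{R_{v_2}}$. At a heavy leaf, $\|\Phi_v\|_{R_v}\le\sqrt B$. There are at most $n_0+1$ maximal light subtrees, so $\|\Phi_{\mathrm{root}}\|_{R_{\mathrm{root}}}\le(4B)^{n_0+1}$. Cauchy's estimate in both variables yields
\[
\|\Phi^{d,k}\|_{R_{\mathrm{root}}}\le(4B)^{n_0+1}\rho^{-d}(HB)^k .
\]
Restricting \eqref{eq:series} to $d\le d_0$ therefore costs at most $e^{-u}$, for some
\[
d_0=O\big(H(u+(n_0+j+1)\log(HB))\big).
\]

Finally, unfold the recursion. This writes $\Phi_{\mathrm{root}}$ as a sum over the ancestor-closed sets $V$ that contain all heavy nodes. The term of $V$ is
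\[
\lambda^{|V|-n_0}(1-\lambda)^{\ell(V)}\prod_{v\in V\text{ internal}}G_v\prod_{b\in V\text{ leaf}}f_b ,
\]
where $\ell(V)\le|V|+1$ counts the maximal subtrees outside $V$. Only sets with $|V|\le n_0+d_0$ contribute to the truncated series. There are at most $(2L)^{n_0+d_0}$ such sets, and each contributes products \eqref{eq:term} of total weight at most $2^{2|V|+1}$. Since $\log(2L)\le H$, this proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compute}]
We abort any call of $\Fit$ that exceeds the iteration bound of Lemma \ref{lem:fit}. The numbers of pieces, atoms, features and iterations are then all $\exp(\Gamma^{O(1)})$. So are $\sup g$ and the Lipschitz constant of $g$ as a function of the atoms. For the latter, note that the derivative of each update with respect to $g$ lies in $[0,1]$, and that its derivatives with respect to the features are polynomially bounded.

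A \emph{query of accuracy $\xi$} to a piece specifies a partial assignment. It asks for one of two things: the probability of the assignment within a factor $e^{\pm\xi}$, with failure probability at most $\xi$; or a sample conditioned on the assignment, within total variation error $\xi$. Queries to uniform distributions are immediate. Every other piece, and the output, is built by the following operations, nested to depth $O(\Delta H)$.
\begin{itemize}
\item \emph{Conditioning, marginalization and products.} A query reduces to at most two queries to the ingredients.
\item \emph{Mixtures.} Query the probability of the assignment under each ingredient. Add these with the mixture weights, or use them to choose the ingredient from which to sample.
\item \emph{Reweighting, $Q=gw/\E_wg$.} For a partial assignment $y$,
\[
Q(y)=w(y)\,\E_w[g\mid y]/\E_wg .
\]
Estimate both expectations by averaging over samples from $w$. Sample from $Q(\cdot\mid y)$ by rejection from $w(\cdot\mid y)$. To evaluate $g$, query the pieces that occur in its atoms. Each atom is $1$-Lipschitz in the logarithm of each of its pieces, and we always keep its computed value in $[0,1]$. Since $\gamma\le g\le\exp(\Gamma^{O(1)})$, Hoeffding's inequality gives relative accuracy, and the acceptance probability is at least $\exp(-\Gamma^{O(1)})$.
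\end{itemize}

Hence there is $T=\exp(\Gamma^{O(1)})$ such that a query of accuracy $\xi$ reduces to at most $(T/\xi)^C$ queries of accuracy $\xi/T$ at smaller nesting depth. The accuracy $\xi/T$ suffices in the last operation because an inaccurate query only biases the bounded variable being averaged, or the law of a single rejection trial. No union bound over the samples is needed.

Over $O(\Delta H)$ levels, a query therefore takes time $\exp(\Gamma^{O(1)}\log(2/\xi))$. Floating-point rounding is absorbed in the same error bounds. The estimates in $\Fit$ are expectations of functions bounded by $\exp(\Gamma^{O(1)})$, and are needed to accuracy $\exp(-\Gamma^{O(1)})$. They are obtained from $\exp(\Gamma^{O(1)})$ fresh samples and queries. Hoeffding's inequality and a union bound over all estimates make the failure probability at most $\zeta/2$.
\end{proof}

\end{document}
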